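# Even Skip Connections Are Provably Expensive to Win in the Lottery

Claude

*Autonomous unpublished manuscript*

## Abstract

Random convolutional and residual networks contain strong lottery tickets if they are wider than the target by a factor logarithmic in the inverse error. Existing lower bounds for weight pruning count targets, so they only concern the hardest members of a large family. We prove lower bounds that hold for every target of high rank, however sparse. At constant depth, even the identity map requires as many random weights as an arbitrary dense layer, up to a squared logarithm of the network size. For two-layer blocks, we obtain bounds on the width that match up to a constant factor. Our main tool is a bound on the number of small singular values of a pruned random matrix that holds for all masks simultaneously.

## 1 Introduction

A strong lottery ticket (LT) is a subnetwork of a random source network that approximates a target without training (Ramanujan et al., 2020). Burkholz (2022a) proved that LTs exist for convolutional and residual targets. Her basic block replaces one target layer with $c$ channels by two random layers with $O(c\log(c/\epsilon))$ channels in between, for error $\epsilon$ and fixed filter size.

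Two features of this result suggest room for improvement. First, the number of nonzero target parameters enters the width only through a logarithm. A depthwise layer with $O(c)$ weights is charged about as much as a dense layer with $c^2$ weights. Second, identity skip connections are built into the source and need not be obtained by pruning. Could a much smaller source contain such simple maps?

Parameter counting cannot decide this. For depthwise layers, it only demands $\Omega(c\log(1/\epsilon))$ source weights. A source of width $O(c)$ has that many unless $\epsilon$ is exponentially small in $c$. For a single target like the identity, there is nothing to count.

We show that the answer is negative at high accuracy. If the Jacobian of the target differs from that of the built-in skip connections by a matrix of rank $r$, then a constant-depth source with $n$ channels in total needs $\Omega(r^2\log(1/\epsilon)/\log^2 n)$ weights. The answer is positive at accuracy $1/\mathrm{poly}(c)$, where the logarithmic overhead disappears for depthwise targets.

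### 1.1 Contributions

1) We prove a lower bound on the size of the source for each individual target. It covers any depth, fixed skip connections, (Leaky) ReLUs, and freely chosen biases.
2) We show that the width of the two-layers-for-one block is optimal up to a factor $O(\log n)$ for every full-rank target layer.
3) We determine the optimal two-layer width for the identity and for nondegenerate depthwise layers. It is $\Theta(c+c\log(1/\epsilon)/\log c)$ whenever $\log(1/\epsilon)\le\mathrm{poly}(c)$.
4) We construct LTs for the identity that match our general bound up to a logarithm of the size at all depths $3\le L\le\sqrt c$.

### 1.2 Related Literature

Malach et al. (2020) gave the first existence proof for strong LTs. Pensia et al. (2020) and Orseau et al. (2020) made the dependence on the error logarithmic. Convolutions are treated by da Cunha et al. (2022) and Burkholz (2022a), and sources with a single extra layer by Burkholz (2022a,b).

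The closest lower bound is due to Pensia et al. (2020): a source that can approximate each $c\times c$ linear map of norm at most one needs $\Omega(c^2\log(1/\epsilon))$ weights. Ferbach et al. (2023) and Natale et al. (2024) give bounds of this type for equivariant networks and for sparse tickets. None of them identifies a hard target. Ferré et al. (2026) treat an explicit target, but for neuron pruning in one hidden layer.

Our matrix theorem resembles rigidity in the sense of Valiant (1977), except that the adversary may change any number of entries and may only prune them. Small singular values for a fixed mask are studied by Cook (2018), among others. We borrow three ideas: rescaling to control leverage scores (Forster, 2002; Cohen et al., 2015), fractional moments (Aizenman and Molchanov, 1993), and the encoding of a layered computation in a determinant (Valiant, 1979). The new ingredient is a scaling objective that depends on the mask.

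## 2 Background and notation

The source $f_0$ has depth $L$, channels $c_0,\dots,c_L$, and filters with $k$ entries. It computes

$$h^{(l)}_i=\sum_j W^{(l)}_{ij}*x^{(l-1)}_j+b^{(l)}_i,\qquad x^{(l)}_i=\phi\big(h^{(l)}_i\big)+\sum_{t<l}\sum_j M^{(l,t)}_{ij}*x^{(t)}_j .$$

It has $n=\sum_l c_l$ channels in total and $N_l=kc_{l-1}c_l$ weights in Layer $l$. Fully-connected networks are the case of one pixel and $k=1$. A mask sets some entries of the filters $W$ to zero. The result is an *$\epsilon$-ticket* for a target $f_t$ if all its output components are within $\epsilon\in(0,1)$ of those of $f_t$ on the input domain. Norms are Euclidean or spectral, $\sigma_r$ is the $r$-th largest singular value, and logarithms are natural.

**Assumption 2.1 (Parameter initialization).** The entries of the filters $W$ are independent and uniform on $[-1,1]$. The skip filters $M$ are deterministic and are not pruned. The entries of each skip filter sum to a number in $[-1,1]$. The biases are arbitrary and may be chosen together with the mask.

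**Activation Functions.** We assume $\phi(x)=m_+x$ for $x\ge0$ and $\phi(x)=m_-x$ for $x<0$, with $|m_\pm|\le1$.

**Residual Rank.** Our lower bounds only use spatially constant images. We assume that some output position has its receptive field inside the image, or that the padding is circular. For a network $f$, let $\bar f(x)$ be the output at this position when input channel $j$ is constantly $x_j$.

For a pruned source, $\bar f$ is a fully-connected network. The entries of its weight matrices $A_l$ are the sums of the kept filter entries. We call a matrix position an *edge* if at least one of its filter entries is kept. For a fixed mask, the entries on the edges are independent with densities at most $1/2$.

If all weights and biases are removed, $\bar f$ is a linear map $T_0$. We have $T_0=0$ without skip connections and $T_0=\mathrm{Id}$ for a chain of identity skips.

**Definition 2.2.** A target has *residual rank* at least $r$ at scale $\rho\in(0,1]$ if $\bar f_t$ is affine on a cube of half side $\rho$ in the domain, with a Jacobian $T$ that satisfies $\|T\|\le1/\rho$ and $\sigma_r(T-T_0)\ge\rho$.

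For a source without skip connections, the identity on $c$ channels with values in $[0,1]$ has residual rank $c$ at scale $1/2$.

**Subset Sum Approximation.** Our constructions use two known results.

**Theorem 2.3.** Let $X_1,\dots,X_M$ be independent and uniform on $[-1,1]$, and let $\eta,\delta\in(0,1)$. There are absolute constants $C,p_0>0$ with the following properties.

(a) (Lueker, 1998, Corollary 2.5.) If $M\ge C\log(2/\min\{\eta,\delta\})$, then with probability at least $1-\delta$ every $z\in[-1/2,1/2]$ is within $\eta$ of a subset sum.

(b) (Special case of Natale et al., 2024, Theorem 2 and Lemma 1.) Let $M=sq$ with integers $s\ge1$ and $q\ge2$, and let $s\log q\ge2\log(s/\eta)$. Then each fixed $z$ with $|z|\le\sqrt s$ is within $\eta$ of a sum of $s$ of the variables with probability at least $p_0$.

## 3 Non-Existence Results

Throughout this section, the target is fixed and has residual rank at least $r\ge1$ at scale $\rho$. We assume $\epsilon\le\rho^{40}$ and that every source layer has at least $r$ channels. The number $\gamma>0$ is a small absolute constant.

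There are at most $(2^kn^2)^m$ masks with $m$ edges. A union bound therefore requires that the success probability of a mask decay exponentially in $m$. This is false for general masks, because edges with little influence on the output add choices without adding constraints. Our task is to extract from every ticket a part for which it is true.

### 3.1 Two Layers for One

With one hidden layer, we can extract this part by deleting inputs and outputs that serve too many hidden channels. A fraction $\Omega(r/c_1)$ of the remaining edges then imposes independent constraints.

**Theorem 3.1 (LT non-existence, two layers).** Let the source have depth $2$, ReLU activations, and no skip connections. If

$$c_1\le\gamma\,\frac{r\log(1/\epsilon)}{k+\log n},$$

then with probability at least $1-n^{-10}$ it contains no $\epsilon$-ticket.

Appendix B.2 contains the proof. For fixed $k$ and a full-rank target layer, the width of Burkholz (2022a) can thus be reduced by at most a factor $O(\log n)$, whatever the sparsity of the target.

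### 3.2 Arbitrary Depth and Skip Connections

In deeper sources, the influence of an edge can take any magnitude and depends on cancellations elsewhere. Handling this costs one more logarithm in the number of weights.

**Theorem 3.2 (LT non-existence, any depth).** If

$$\sum_{l=1}^L\sqrt{N_l}\le\gamma\,\frac{r\sqrt{\log(1/\epsilon)}}{\log(kn)},$$

then with probability at least $1-\epsilon^{r/40}$ the source contains no $\epsilon$-ticket.

By the Cauchy–Schwarz inequality, the condition holds if the source has at most $\gamma^2r^2\log(1/\epsilon)/(L\log^2(kn))$ weights.

For the proof, we collect all layer equations in one matrix, which has $r$ tiny singular values whenever a ticket exists. The following result rules this out.

**Theorem 3.3 (Small singular values under pruning).** There is an absolute constant $\gamma_0>0$ with the following property. Fix $H\in[-1,1]^{d\times d}$ with $d\ge2$, disjoint nonempty row sets $R_1,\dots,R_L$, and disjoint nonempty column sets $C_1,\dots,C_L$. Attach $k$ independent uniform variables on $[-1,1]$ to each position in $\bigcup_lR_l\times C_l$. A mask selects a subset of these variables, and $A$ is the matrix of the selected sums. Put

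$$\Sigma=\sum_l\sqrt{|R_l||C_l|},\qquad \ell=\log(2kd),\qquad\beta=k+\ell .$$

Let the integer $1\le r\le\Sigma$ and the number $B>0$ satisfy

$$|\det H|\ge e^{-rB/10},\qquad d\ell\le\gamma_0rB,\qquad\Sigma^2\ell\beta\le\gamma_0r^2B .$$

Then with probability at least $1-e^{-rB/10}$, for every mask, $H+A$ has fewer than $r$ singular values that are at most $e^{-B}$.

The proofs are in Appendices B.3 and B.4. We rescale the rows and columns of $H+A$ by minimizing a potential. Edges that are scaled down can be left out of the union bound. The optimality conditions force enough of the other edges to take nearly prescribed values.

## 4 Existence Results and Examples

The logarithmic loss in Theorem 3.1 is necessary, because a sparse target can pick each hidden channel from a large pool. The sum over layers in Theorem 3.2 is also the right quantity, because different channels can be corrected in different layers.

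**Theorem 4.1 (LT existence).** For every filter size $k$ there is a constant $C$ with the following property. Consider a ReLU source with $c_0=c_L=c\ge2$, stride one, size-preserving zero padding, zero biases, and no skip connections.

(a) Fix a depthwise target $x\mapsto(\phi(\theta_i*x_i))_{i\le c}$ with inputs and filter entries in $[-1,1]$. If $L=2$ and $c_1\ge Cc\,(1+\log(1/\epsilon)/\log c)$, an $\epsilon$-ticket exists with probability at least $1-1/c$.

(b) Let the target be the identity on inputs with values in $[0,1]$. If $3\le L\le\sqrt c$ and all hidden layers have at least $Cc\,(1+\sqrt{\log(c/\epsilon)}/L)$ channels, an $\epsilon$-ticket exists with probability at least $1-1/c$.

Appendix B.5 contains the proof. We illustrate the bounds with three targets.

**A skip connection.** Let $k$ be fixed and $\log(1/\epsilon)\le\mathrm{poly}(c)$. Consider a source without skip connections whose hidden layers have $w\ge c$ channels. Up to constants, the overhead $w/c$ required for the identity is as follows.

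| Depth | Necessary | Sufficient |
|---|---|---|
| $L=2$ | $1+\log(1/\epsilon)/\log c$ | $1+\log(1/\epsilon)/\log c$ |
| $3\le L\le\sqrt c$ | $1+\sqrt{\log(1/\epsilon)}/(L\log c)$ | $1+\sqrt{\log(c/\epsilon)}/L$ |

A residual source contains the same target exactly, with no overhead.

**A depthwise layer.** If all filter sums are bounded away from zero, the residual rank is $c$ at a constant scale. The first row of the table applies.

**A convolution in a fully-connected source.** Consider a convolution on $c$ channels and $p$ pixels whose Jacobian has all singular values of constant order. For a fully-connected source without skip connections, it has residual rank $cp$. At constant depth, such a source needs $\Omega(c^2p^2\log(1/\epsilon)/\log^2n)$ weights, although the number of target parameters does not depend on $p$.

## 5 Conclusions

At high accuracy and constant depth, the rank of a target already forces a source almost as large as that for a dense layer. Sparsity and weight sharing in the target save at most a squared logarithm of the size. Built-in skip connections can save more, because they change the rank that has to be paid for.

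Our results have three limitations. Beyond two layers, the width bounds differ by a logarithm of the size, and the lower bound is nontrivial only for $\log(1/\epsilon)\gg L^2\log^2n$. The residual rank is at most the number of input or output channels, so the bounds concern wide blocks and not classifiers with few outputs. Finally, smooth activation functions are not covered.

## A Anchors

Both lower bounds use the same certificate that a matrix has many constrained entries. For a square matrix $S$, write

$$P=(\mathrm{Id}+SS^\top)^{-1},\qquad Q=(\mathrm{Id}+S^\top S)^{-1}.$$

**Definition A.1.** Let $K>1$. An ordered list $J$ of distinct columns is a *$K$-anchor* of $S$ if for each $v\in J$ there is a vector $x$ with

- $x_v=1$,
- $x_{v'}=0$ for all predecessors $v'$ of $v$ in $J$, and
- $\|x\|^2+\|Sx\|^2\le K^2$.

A list of rows is a $K$-anchor of $S$ if it is one of $S^\top$.

**Lemma A.2 (Finding anchors).** For any column weights $\omega_v\ge0$ there is a $K$-anchor $J$ with the following properties.

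(a) $\sum_{v\in J}\omega_v\ge\sum_v\omega_v(Q_{vv}-K^{-2})$.

(b) If $\det Q_{ZZ}\ge K^{-|Z|/2}$ for all column sets $Z$, then $\sum_{v\in J}\omega_v\ge\frac34\sum_v\omega_v$.

The same holds for rows, with $P$ in place of $Q$.

*Proof.* Let $g_v$ be column $v$ of $Q^{1/2}$. Scan the columns in order of decreasing weight. Append $v$ to $J$ if $g_v$ has distance at least $1/K$ from the span of the previously selected vectors. In that case, some $z$ with $\|z\|\le K$ is orthogonal to this span and has $\langle z,g_v\rangle=1$. The vector $x=Q^{1/2}z$ has the required coordinates, and $\|x\|^2+\|Sx\|^2=\|z\|^2$.

Let $Z$ be an initial segment of the scan. Let $\Pi$ project orthogonally onto the span of $\{g_v:v\in J\cap Z\}$. Since $\sum_vg_vg_v^\top=Q\preceq\mathrm{Id}$,

$$\sum_{v\in Z}Q_{vv}=\sum_{v\in Z}\big(\|\Pi g_v\|^2+\|g_v-\Pi g_v\|^2\big)\le|J\cap Z|+|Z|K^{-2}.$$

The Gram determinant $\det Q_{ZZ}$ is the product of the squared distances of each $g_v$ from the span of all earlier vectors. It is therefore at most $K^{-2|Z\setminus J|}$. Under the hypothesis of (b), this gives $|Z\setminus J|\le|Z|/4$. Both claims follow because $\omega$ is a nonnegative combination of indicators of initial segments. ∎

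**Lemma A.3 (Anchors are unlikely).** Fix lists $I,J$ and a set $F\subset I\times J$. Let the entries $S_{uv}$ with $(u,v)\in F$ be independent with densities at most $\mu_{uv}$, and let all other entries be fixed. Then $I$ and $J$ are both $K$-anchors with probability at most $\prod_{(u,v)\in F}2K^2\mu_{uv}$.

*Proof.* Order $I\times J$ lexicographically. Let $S,S'$ be two outcomes in the event that agree at all positions after $(u,v)$. Take the vector $x$ for column $v$ of $S$ and the vector $y$ for row $u$ of $S'$. Their zero patterns give

$$|S_{uv}-S'_{uv}|=|y^\top(S-S')x|\le\|y\|\|Sx\|+\|S'^\top y\|\|x\|\le2K^2 .$$

Reveal the entries in $F$ from last to first. At each step, the values that can still be completed to an outcome in the event lie in an interval of length $2K^2$. Multiplying the conditional probabilities gives the claim. ∎

## B Proofs

### B.1 Linearization

**Lemma B.1.** For any $\epsilon$-ticket there are diagonal matrices $\Lambda_l$ with diagonal entries in $\{m_+,m_-\}$ such that the following holds. If we drop the biases and replace $\phi$ by $\Lambda_l$ in Layer $l$, the resulting linear map $G$ on constant images satisfies $\|G-T\|\le\epsilon\,n^{5L}/\rho$.

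*Proof.* Start with the cube of Definition 2.2. Suppose that all layers before $l$ are affine on a cube of half side $s$. Draw a point uniformly from the concentric cube of half side $s/2$. Consider the cube of half side $s'=s/(4n^2)$ around it.

Normalize a nonconstant pre-activation of Layer $l$ so that its largest partial derivative has modulus one. It can change sign on the new cube only if its modulus at the center is less than $ns'$. This has probability at most $2ns'/s=1/(2n)$. Hence some center avoids all sign changes in Layer $l$.

After $L$ steps, the ticket is affine on a cube of half side $s=\rho(4n^2)^{-L}$, with a Jacobian $G$ of the stated form. Each entry of $G-T$ has modulus at most $\epsilon/s$. The claim follows from $n(4n^2)^L\le n^{5L}$. ∎

### B.2 Proof of Theorem 3.1

Put $\beta=k+\log n$ and $B=\frac12\log(1/\epsilon)$. Since $c_1\ge r$, the hypothesis gives $B\ge\beta/(2\gamma)\ge40\beta$. There are at most $e^{2\beta m}$ masks with $m$ edges. We first show that pruning cannot make a single layer nearly degenerate.

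**Lemma B.2.** With probability at least $1-2e^{-11\beta}$, the following holds for all masks. Every $z\times z$ submatrix $V$ of $A_1$ whose edges contain a perfect matching has a minor $\Delta$, of some order $j$, with $e^{jB}|\Delta|\ge e^{zB/64}$. The same statement holds for $A_2$.

*Proof.* Let $S=e^BV$ and $\Gamma(V)=\frac12\log\det(\mathrm{Id}+S^\top S)$. By the Cauchy–Binet formula, $e^{2\Gamma(V)}$ is the sum of the at most $4^z$ squared minors of $S$. As $B\ge80$, it suffices to show $\Gamma(V)\ge zB/32$.

Take a counterexample to this inequality with minimal $z$, and place its matching on the diagonal. For a nonempty index set $Z$, let $V'$ arise by deleting the rows and columns $Z$. Minimality gives $\Gamma(V')\ge(z-|Z|)B/32$. Restoring the rows can only increase $\Gamma$. Jacobi's identity for complementary minors therefore yields

$$\det Q_{ZZ}\ge e^{2\Gamma(V')-2\Gamma(V)}\ge e^{-|Z|B/16}.$$

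The same holds for $P$.

Apply Lemma A.2(b) with $K=e^{B/8}$, weighting each row and column by its number of edges. We obtain anchors $I,J$ such that $I\times J$ contains at least half of the $m\ge z$ edges of $V$. For a fixed mask on $V$ and fixed lists, Lemma A.3 bounds the probability of this by

$$(K^2e^{-B})^{m/2}=e^{-3Bm/8}\le e^{-15\beta m}.$$

The edges of $V$ determine its rows and columns. There are thus at most $e^{2\beta m}(z+1)^{2z}\le e^{4\beta m}$ choices of mask and lists. Summing over $m\ge1$ proves the lemma. ∎

**Extracting a core.** Suppose that an $\epsilon$-ticket exists. For ReLUs, the matrices $\Lambda_l$ of Lemma B.1 can be absorbed into the mask. For small $\gamma$, we obtain a mask with

$$\|A_2A_1-T\|\le\epsilon^{39/40}n^{10}\le e^{-B}<\rho .$$

Let $\mu=\lceil c_1/r\rceil\le2c_1/r$. We now delete inputs and outputs. Call a hidden channel *live* if it has an edge to a remaining input and an edge to a remaining output. Whenever a set $Z$ of live channels has fewer than $|Z|/\mu$ remaining input neighbors, delete these neighbors. Apply the same rule to outputs, until neither rule applies.

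After each step, no channel of $Z$ is live. So fewer than $c_1/\mu\le r$ inputs and outputs are deleted in total. The remaining submatrix of $T$ has norm at least $\sigma_r(T)\ge\rho$, and hence some channel is still live.

The edges between live channels and remaining inputs or outputs form a nonempty mask, the *core*. It has two properties.

1. Each set $Z$ of its hidden channels has at least $|Z|/\mu$ neighbors on either side.
2. Its product $A_2A_1$ is within $e^{-B}$ of $T$ at every output–input pair that it touches.

**Probability of a core.** Fix a mask with $m$ edges and property 1. Assume that at least half of its edges lie in the second layer. The other case follows by transposition.

By Hall's theorem, we can assign an input neighbor to each of its hidden channels so that no input is used more than $\mu$ times. Split these channels into $\mu$ classes on which the assignment is injective. One class $Z$ carries at least $m/(2\mu)$ second-layer edges. Let $Z_i\subset Z$ be the neighbors of output $i$.

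Condition on a first layer that satisfies Lemma B.2. Apply the lemma to the rows $Z_i$ and their assigned inputs, which gives a minor $\Delta$ of order $j$. Also condition on the entries in row $i$ of $A_2$ that do not belong to the rows of this minor. Then $j$ entries in row $i$ of $A_2A_1$ are an affine image, with determinant $\pm\Delta$, of $j$ independent variables with densities at most $1/2$. They satisfy property 2 with probability at most

$$e^{-jB}/|\Delta|\le e^{-|Z_i|B/64}.$$

The rows of $A_2$ are independent, and $B/\mu\ge\beta/(4\gamma)$. For small $\gamma$, property 2 thus has conditional probability at most $e^{-mB/(128\mu)}\le e^{-13\beta m}$. We sum over all masks and add the exceptional events of Lemma B.2 for both layers. The total is at most $6e^{-11\beta}\le n^{-10}$. ∎

### B.3 Proof of Theorem 3.3

There are at most $(2^kd^2)^m\le e^{2\beta m}$ masks with $m$ edges. Define

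$$\lambda=\frac r{20\Sigma},\qquad g=\frac B\ell,\qquad\kappa=\lambda g\Sigma=\frac{rB}{20\ell}.$$

For small $\gamma_0$, the hypotheses give

$$\lambda^2g\ge\frac\beta{400\gamma_0},\qquad g\ge24\ell. \tag{1}$$

Suppose that, for some mask, $H+A$ has $r$ singular values that are at most $e^{-B}$. We show that one of two unlikely events occurs.

**Step 1: Scaling.** For $\xi,\zeta\in[-B/2,B/2]^d$, let $s_{uv}=\xi_u+\zeta_v$ and $S_{uv}=e^{s_{uv}}(H+A)_{uv}$. Define

$$\Phi=\tfrac12\log\det(\mathrm{Id}+S^\top S)-\sum_u\xi_u-\sum_v\zeta_v .$$

Differentiation gives $\partial\Phi/\partial\xi_u=-P_{uu}$ and $\partial\Phi/\partial\zeta_v=-Q_{vv}$.

For $u\in R_l$ and $v\in C_l$, put $\theta_u=\lambda\sqrt{|C_l|/|R_l|}$ and $\theta'_v=\lambda\sqrt{|R_l|/|C_l|}$. Set these numbers to zero outside the blocks. Their total is $2\lambda\Sigma=r/10$. Finally, let

$$\psi(s)=\min\big\{1,\sqrt{\max\{s,0\}/g}\big\},\qquad\Psi=1+\sum_{\text{edges }(u,v)}\psi(s_{uv}).$$

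Choose $\xi,\zeta$ to minimize the continuous function

$$\Phi+\sum_u\theta_u\xi_u+\sum_v\theta'_v\zeta_v+\kappa\log\Psi. \tag{2}$$

We have $\|H+A\|\le e^\ell$. At the corner where all variables equal $B/2$, therefore,

$$\Phi=\tfrac12\sum_i\log\big(e^{-2B}+\sigma_i(H+A)^2\big)\le-rB+2d\ell .$$

The linear terms in (2) vary by at most $rB/10$ in total. So does the last term, because $0\le\log\Psi\le2\ell$. At the minimizer, we thus have $\Phi\le-0.8\,rB+2d\ell$.

Let $E$ be the set of edges with $s_{uv}>0$, and let $m=|E|$. Let $A_E$ and $S_E$ arise by removing all other edges from $A$. Then $\|S-S_E\|\le kd=e^\ell/2$, which implies

$$\mathrm{Id}+S_E^\top S_E\preceq e^{2\ell}(\mathrm{Id}+S^\top S). \tag{3}$$

The same holds for the transposes. Taking determinants gives $\log|\det(H+A_E)|\le\Phi+d\ell\le-0.7\,rB$. Hence

$$|\det(H+A_E)|\le e^{-0.6\,rB}|\det H|. \tag{4}$$

In particular, $m\ge1$ and $\Psi\le2m$.

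**Step 2: Few edges cannot achieve (4).** If $U$ is uniform on $[-1,1]$, then $\mathbb E|1+tU|^{-1/2}\le3$ for all real $t$. Indeed, for $|t|\le1/2$ the integrand is at most $\sqrt2$. Otherwise, the expectation is at most $\sqrt2\,\mathbb E|U|^{-1/2}=2\sqrt2$.

The determinant is affine in each selected variable. For a fixed mask with $m$ edges, inserting the variables one at a time gives

$$\mathbb E|\det(H+A_E)|^{-1/2}\le3^{km}|\det H|^{-1/2}.$$

By Markov's inequality, (4) has probability at most $e^{2\beta m-0.3\,rB}$. Summing over all masks with $m\le rB/(40\beta)$ gives at most $2e^{-0.2\,rB}$. Outside this event,

$$rB<40\beta m. \tag{5}$$

**Step 3: Optimality conditions.** For an edge $(u,v)$, let $w_{uv}$ be the left derivative of $\psi$ at $s_{uv}$. It equals $1/(2\sqrt{gs_{uv}})$ if $0<s_{uv}\le g$ and zero otherwise. Let $w_u$ and $w'_v$ be the row and column sums of these numbers.

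If $(u,v)\in E$, then $\xi_u,\zeta_v>-B/2$, so both variables can be decreased. The left derivatives of (2) are therefore nonpositive, which means

$$1\ge P_{uu}\ge\theta_u+\kappa w_u/\Psi,\qquad1\ge Q_{vv}\ge\theta'_v+\kappa w'_v/\Psi. \tag{6}$$

Split $E$ into $E_0,E_1,E_2$ according to whether $s_{uv}$ lies in $(0,24\ell]$, $(24\ell,g]$, or $(g,\infty)$. We claim that

$$\sum_{(u,v)\in E_1\cup E_2}P_{uu}Q_{vv}s_{uv}\ge\frac{\lambda^2gm}{432}. \tag{7}$$

By (6), the numbers $w_{uv}$ in block $l$ sum to at most $\min\{|R_l|,|C_l|\}\Psi/\kappa$. Their total is thus at most $\Sigma\Psi/\kappa\le2m/(\lambda g)$. On $E_0$ we have $w_{uv}\ge1/(10\sqrt{\ell g})$. With (1), this gives $|E_0|\le400\sqrt{\gamma_0}\,m\le m/3$.

If $|E_2|\ge m/3$, then (7) holds, because each edge of $E_2$ contributes at least $\theta_u\theta'_vg=\lambda^2g$.

Otherwise, $|E_1|\ge m/3$. On $E_1$, put $t_{uv}=w_{uv}/\sqrt{w_uw'_v}$. Within block $l$, the Cauchy–Schwarz inequality gives

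$$\sum t_{uv}\le\Big(\sum\frac{w_{uv}}{w_u}\Big)^{1/2}\Big(\sum\frac{w_{uv}}{w'_v}\Big)^{1/2}\le\sqrt{|R_l||C_l|}.$$

Hence $\sum_{E_1}t_{uv}\le\Sigma$, and convexity yields $\sum_{E_1}t_{uv}^{-2}\ge|E_1|^3/\Sigma^2$. Using (6) and $s_{uv}=1/(4gw_{uv}^2)$, we obtain

$$\sum_{E_1}P_{uu}Q_{vv}s_{uv}\ge\frac{\kappa^2}{4g\Psi^2}\sum_{E_1}t_{uv}^{-2}\ge\frac{\lambda^2g\,|E_1|^3}{16m^2}.$$

This proves (7).

**Step 4: Anchors.** Let $K=e^{3\ell}$. Since $\Sigma\le d$, all nonzero $\theta_u,\theta'_v$ are at least $1/(20d^{3/2})\ge2K^{-2}$. By (6), we thus have $P_{uu},Q_{vv}\ge2K^{-2}$ on $E$.

Apply Lemma A.2(a) to the columns with weights $\sum_uP_{uu}s_{uv}$ to obtain $J$. Then apply it to the rows with weights $\sum_{v\in J}s_{uv}$ to obtain $I$. Both sums run over edges in $E_1\cup E_2$. Each application loses at most a factor $2$, so (1) and (7) give

$$\sum_{(u,v)\in(E_1\cup E_2)\cap(I\times J)}s_{uv}\ge\frac{\beta m}{10^6\gamma_0}. \tag{8}$$

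Round $\xi$ and $\zeta$ up to integers. Let $\hat s_{uv}$ be the resulting sums, and let $\hat S_{uv}=e^{\hat s_{uv}}(H+A_E)_{uv}$. Then $\hat S=D_1S_ED_2$ for diagonal matrices with diagonal entries in $[1,e]$. Replace the anchor vector $x$ of column $v$ by $(D_2)_{vv}D_2^{-1}x$, and treat the rows in the same way. By (3), the lists $I$ and $J$ are anchors of $\hat S$ with constant $e^{\ell+2}K\le e^{6\ell}$.

**Step 5: Union bound.** A *record* consists of the mask on $E$, the rounded vectors, and the two lists. Let $F$ be the set of edges in $E\cap(I\times J)$ with $\hat s_{uv}>24\ell$. By (8), we only need to consider records that satisfy (5) and $\sum_F\hat s_{uv}\ge\beta m/(10^6\gamma_0)$.

Fix such a record and condition on the entries outside $F$. By Lemma A.3, the lists are $e^{6\ell}$-anchors of $\hat S$ with probability at most

$$\prod_Fe^{12\ell-\hat s_{uv}}\le\exp\Big(-\frac12\sum_F\hat s_{uv}\Big)\le e^{-282\beta m},$$

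provided that $\gamma_0$ is small enough.

There are at most $e^{2\beta m}(B+2)^{2d}(d+1)^{2d}$ records with $m$ edges. We have $d\log(d+1)\le d\ell\le rB$. We also have $d\log(B+2)\le2rB$. For $B\le d^2$, this follows from $\log(B+2)\le2\ell$. For $B>d^2$, it follows from $d\le\sqrt B$ and $\log(B+2)\le2\sqrt B$.

By (5), the number of records is therefore at most $e^{2\beta m+6rB}\le e^{242\beta m}$. Summing over $m>rB/(40\beta)$ gives a probability of at most $2e^{-rB}$. Together with Step 2 and $rB\ge1/\gamma_0$, the total failure probability is at most $e^{-rB/10}$. ∎

### B.4 Proof of Theorem 3.2

Let $B=\frac12\log(1/\epsilon)$. Let the columns of $X$ and the rows of $Y$ be the top $r$ right and left singular vectors of $T-T_0$. Fix the matrices $\Lambda_l$, for which there are at most $2^n$ choices. Consider the linear map that sends $(z,x^{(0)},h^{(1)},x^{(1)},\dots,h^{(L)},x^{(L)})$, with $z\in\mathbb R^r$, to

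$$x^{(0)}-Xz,\qquad A_lx^{(l-1)}-h^{(l)},\qquad x^{(l)}-\Lambda_lh^{(l)}-\sum_{t<l}\bar M^{(l,t)}x^{(t)},\qquad\rho Y\big(TXz-x^{(L)}\big).$$

Here $1\le l\le L$, and $\bar M$ contains the sums of the skip filters.

The matrix of this map is $H+A$, where $A$ consists of the blocks $A_l$ on disjoint rows and columns. The matrix $H$ is deterministic with entries in $[-1,1]$. Its size satisfies $n\le d\le2n$, and $\Sigma=\sum_l\sqrt{c_{l-1}c_l}\ge Lr$.

We check the hypotheses of Theorem 3.3. All components but the last form a triangular system, with diagonal $\pm1$, in the variables other than $z$. Eliminating these variables for $A=0$ gives

$$|\det H|=|\det(\rho Y(T-T_0)X)|\ge\rho^{2r}\ge e^{-rB/10}.$$

Next, $\ell\le3\log(kn)$ and $\beta\le2k\ell$. The assumption of Theorem 3.2 thus yields $\Sigma^2\ell\beta\le36\gamma^2r^2B$. Since every $c_l$ is at least $r$, we have $n\le2\Sigma^2/r$ and therefore $d\ell\le144\gamma^2rB$.

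For small $\gamma$, Theorem 3.3 applies. Its conclusion holds for all choices of the $\Lambda_l$, except with probability at most $2^ne^{-rB/10}\le e^{-rB/20}=\epsilon^{r/40}$.

Suppose now that an $\epsilon$-ticket exists. We have $L\log n\le(\Sigma/r)^2\ell\le36\gamma^2B$. Lemma B.1 therefore provides matrices $\Lambda_l$ with $\|G-T\|\le e^{-B}$. For each $z$, choose the other variables so that all components but the last vanish. The last component is then $\rho Y(T-G)Xz$, which has norm at most $e^{-B}\|z\|$. So $H+A$ has norm at most $e^{-B}$ on an $r$-dimensional subspace. This contradicts the conclusion of Theorem 3.3. ∎

### B.5 Proof of Theorem 4.1

**(a)** Let $q=\lceil\sqrt c\rceil$ and $\eta=\epsilon/k$. Choose $s\ge4$ with $s\log q\ge2\log(s/\eta)$ and $s=O(1+\log(k/\epsilon)/\log c)$. Split the hidden channels into $2k$ pools, one for each filter position $p$ and sign $\pm$. Each pool has at least $C'cs$ channels, where $C'$ grows with $C$.

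In each pool, process $i=1,\dots,c$ in turn. For an unused hidden channel, let $u$ be its central weight from input $i$, and let $v$ be its weight at position $p$ to output $i$. These weights have not been inspected before. Call the channel *suitable* if $\pm u\in[1/2,1]$ and $|uv|\le1/2$. This has probability at least $1/8$. Conditionally on it, $2|u|v$ is uniform on $[-1,1]$.

We look for $s$ suitable channels whose values $2|u|v$ sum to $\pm2\theta_{ip}$ up to error $\eta$. A batch of $32sq$ unused channels contains $sq$ suitable ones with probability at least $1/2$, by Chebyshev's inequality. By Theorem 2.3(b), the batch succeeds with probability at least $p_0/2$.

Each step uses up only $s$ channels, so $\Omega(C'\sqrt c)$ disjoint batches are always available. For large $C'$, all $2ck$ steps succeed with probability at least $1-1/c$.

Keep only the two inspected weights of each selected channel. At each filter position, the pre-activation of output $i$ then weights $\phi(\pm x_i)$ by $\pm\theta_{ip}$, up to error $\eta$. Since $x_i=\phi(x_i)-\phi(-x_i)$, the total error is at most $k\eta=\epsilon$.

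**(b)** We only use central filter entries. Let $m=\lceil C'\sqrt{\log(c/\epsilon)}\rceil$ for a large absolute constant $C'$. Distribute the coordinates $i$ evenly over the layers $t_i\in\{1,\dots,L-2\}$. For each $i$ in turn, select the following from the unused channels.

1. A path forward from input $i$ to Layer $t_i-1$, and a path backward from output $i$ to Layer $t_i+2$. All their weights lie in $[1-1/L,1]$.
2. In Layer $t_i$, a group of $m$ channels whose weights from the end of the forward path lie in $[1/2,1]$.
3. In Layer $t_i+1$, a group of $m$ channels whose weights to the end of the backward path lie in $[1/2,1]$, and another $m$ with weights in $[-1,-1/2]$.

Each hidden layer supplies at most $c+12mc/L$ channels, which is a small fraction of its width for large $C$. Every selection inspects only weights between a selected channel and unused channels, and these weights are fresh. Since $L\le\sqrt c$, Chernoff bounds show that all selections succeed with probability at least $1-1/(2c)$.

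The $2m^2$ weights between the groups in items 2 and 3 are still uninspected. We only keep positive ones, so all selected hidden activations are nonnegative multiples of $x_i$. Keeping such a weight $v$ adds $\pm\alpha vx_i$ to the pre-activation of output $i$. The sign and $\alpha$ are already determined, and $\alpha\in[1/16,1]$ because $(1-1/L)^L\ge1/4$.

Each weight has $\alpha v\in[0,1/16]$ with probability at least $1/32$, and $\alpha v$ is then uniform on this interval. Except with probability $e^{-\Omega(m^2)}$, there are at least $m^2/64$ such contributions of either sign. Pair contributions of opposite signs and choose one from each pair by a fair coin. This gives at least $m^2/64$ independent uniform variables on $[-1/16,1/16]$.

Split them into $32$ batches. For large $C'$, Theorem 2.3(a) provides in each batch a subset whose sum is within $\epsilon/32$ of $1/32$. The total failure probability of these last two steps is at most $1/(2c^2)$ per coordinate. The kept weights multiply $x_i$ by a factor within $\epsilon$ of one. A union bound over $i$ completes the proof. ∎
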